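# THE GAP BETWEEN LINEAR AND OPTIMAL PREDICTION FOR HIDDEN MARKOV MODELS WITH GIVEN SECOND MOMENTS

Claude

*Autonomous unpublished manuscript*

Subspace estimation of a finite-alphabet hidden Markov model (HMM) uses only second moments and converges to the optimal linear predictor. We ask how close this predictor can be to the optimal nonlinear one. Fix an HMM with $n\ge2$ states satisfying the ergodicity, rank and noise conditions of Andersson and Rydén. Its linear predictor is never optimal. If that predictor is strictly positive on all histories, the smallest mean distance between the two predictors, over $N$-state HMMs with the same second moments, is $\exp\{-\Theta(N^{2/(n-1)})\}$. We also determine the constant in the exponent, for HMMs that may draw output and next state jointly, under a nonresonance condition that holds whenever the emission matrix has full column rank. The constant is given by a volume built from the poles of the Kalman filter. Positivity cannot be omitted: a two-state example shows this, and also disproves a conjecture of Andersson and Rydén.

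*Key words and phrases.* Hidden Markov model, linear prediction, Kalman filter, positive realization, zero estimate.

**1. Introduction.** Andersson and Rydén [1] proved that the predictor produced by a subspace algorithm for HMMs converges to the optimal linear predictor $\phi^{\rm lin}$. In their simulations, the mean $\ell_1$-distance to the optimal predictor $\phi^{\rm opt}$ does not tend to zero. We call $\mathbb E|\phi^{\rm opt}-\phi^{\rm lin}|_1$ the *gap*. The algorithm cannot distinguish between HMMs with the same second moments, but their gaps may differ. Can the gap vanish? If not, how small can it be, given the second moments and the number of states?

We work with an $n$-state system, $n\ge2$, satisfying Conditions A–C of [1]. Theorem 1 shows that its gap is always positive. Theorem 2 concerns the smallest gap $\Delta_N$ among HMMs with at most $N$ states and exactly the same second moments. It assumes that $\phi^{\rm lin}$ is strictly positive on all histories. Put $d=n-1$, let $e^{-\lambda_1},\dots,e^{-\lambda_d}$ be the moduli of the poles of the Kalman filter, and set

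$$Q(x)=\frac12\sum_{i,j=1}^d\min(\lambda_i,\lambda_j)x_ix_j,\qquad \omega=\operatorname{vol}\{x\in[0,\infty)^d:Q(x)\le1\}.\tag{1.1}$$

Under a nonresonance condition, and with output and next state allowed to be drawn jointly, we prove

$$\log(1/\Delta_N)\sim(N/\omega)^{2/d}.$$

Without nonresonance, this holds up to a factor between $1$ and $d$. The poles are similarity invariants, so the algorithm of [1] estimates $\omega$ consistently.

The closest earlier work is on realization and approximation. Heller [7] characterized HMMs by invariant polyhedral cones. Finesso, Grassi and Spreij [4] gave an algorithm for approximating a stationary process by an HMM of given size. When memory decays geometrically, Markov approximation [5] and rounding of the filter [3] give errors that are powers of the number of states, and they need not preserve second moments. Zhao et al. [14] study linear filters for decoding nearly deterministic HMMs. None of these results determines $\Delta_N$.

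Our lower bound on the gap starts from the classical fact that the Hankel matrix of an $N$-state HMM has rank at most $N$. To make it sharp we use a result of Tohăneanu [13] on products of linear forms, Szemerédi's theorem [12], and the zero-estimate method of [9, 10]. Our upper bound uses Heller's idea of an invariant polytope. The polytope has few vertices because of the compactness familiar from transfer operators on analytic functions [11].

Section 2 fixes notation and Section 3 records structural facts. Section 4 treats exact optimality and Section 5 the rate. Section 6 gives examples, including the counterexample to the conjecture in [1] that predictions lie in $[0,1]$. Section 7 lists what remains open.

**2. Notation.** Output symbols $y$ are the unit vectors of $\mathbf R^\ell$. As in [1], the *reference system* is a stationary Markov chain $x_t$ on the unit vectors of $\mathbf R^n$, $n\ge2$, with column-stochastic transition matrix $A$. Given the chain, the outputs are independent and $y_{t+1}$ has law $Cx_t$. Put $\pi=\mathbb Ex_t$, $\mu=C\pi$ and $R=\operatorname{diag}(\mu)-C\operatorname{diag}(\pi)C^\top$. Let $X$ be the $d$-dimensional space of zero-sum vectors in $\mathbf R^n$.

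Let $\pi+q_t$ be the optimal linear estimate of $x_t$ from $\{y_s\}_{s\le t}$, and let $V$ be its error covariance. The Kalman gain is

$$K=AVC^\top(R+CVC^\top)^\dagger.\tag{2.1}$$

The following conditions from [1] are assumed throughout.

CONDITION A. *$A$ is irreducible and aperiodic.*

CONDITION B. *The matrix with block rows $C(A-\pi\mathbf 1^\top)^j$, $j\ge0$, has rank $n$. The matrix with block columns $(A-KC)^jK$, $j\ge0$, has rank $n-1$.*

CONDITION C. *The kernel of $R$ is spanned by $\mathbf 1$.*

By [1, 2], the restriction $F$ of $A-KC$ to $X$ has spectral radius below one, and

$$q_{t+1}=Aq_t+K\varepsilon_{t+1}=Fq_t+K(y_{t+1}-\mu),\tag{2.2}$$

where the $\varepsilon_t$ are uncorrelated with covariance $R+CVC^\top$. The eigenvalues of $F$, with multiplicity, are the poles in (1.1). For $z\in X$ put

$$g_y=K(y-\mu),\qquad \tau_yz=Fz+g_y,\qquad \phi(z)=\mu+Cz.$$

Write the components of $\phi$ as $\phi_y(z)=\mu_y+h_y(z)$. Then $\sum_yh_y=0$,

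$$q_t=\sum_{j\ge0}F^jg_{y_{t-j}},\tag{2.3}$$

and $\phi^{\rm lin}_t=\phi(q_t)$. Let $\mathcal E$ be the compact set of values of (2.3) over all symbol sequences.

An *$N$-state HMM* is a stationary process $(x_t,y_t)$ in which $x_t$ takes at most $N$ values and the law of $(x_{t+1},y_{t+1})$ given the joint past depends only on $x_t$. This is the definition in [4], and it includes the models of [1]. We call such an HMM a *companion* if each pair $(y_0,y_t)$ has the same law as in the reference system. For every companion, $\phi(q_t)$ with $q_t$ from (2.3) is the optimal linear predictor. Put

$$\mathcal Y_t=\sigma(y_s:s\le t),\qquad \phi^{\rm opt}_t=\mathbb E[y_{t+1}\mid\mathcal Y_t],\qquad \Delta=\mathbb E|\phi_t^{\rm opt}-\phi(q_t)|_1.$$

For $N\ge n$, let $\Delta_N$ be the infimum of $\Delta$ over $N$-state companions. The next condition is assumed only where stated.

CONDITION D. *$\delta:=\min_y\min_{q\in\mathcal E}\phi_y(q)>0$.*

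**3. Structural properties.**

LEMMA 1. *The map $F$ is invertible, and $(C,F)$ is observable on $X$. The vectors $F^j(g_y-g_{y'})$, $0\le j<d$, span $X$. The covariance of $q_0$ is nonsingular on $X$.*

PROOF. Since $K\mathbf 1=0$, the differences $g_y-g_{y'}$ span the range of $K$. The spanning claim now follows from Condition B and the Cayley–Hamilton theorem. An $A$-invariant subspace of $X$ containing the range of $K$ is $F$-invariant, and so equals $X$. By (2.2) and Condition C, this gives the claim about $q_0$. If $CF^jz=0$ for all $j$, then $A^jz=F^jz$ by induction, and Condition B gives $z=0$.

By (2.1), the ranges of $K$ and $F$ lie in $AX$. Hence $AX=X$, so $A$ is injective on $X$. If $Fz=0$, it follows that $z=VC^\top u$, where $u=(R+CVC^\top)^\dagger Cz$ has zero sum. Then $(R+CVC^\top)u=Cz=CVC^\top u$. Thus $Ru=0$, whence $u=0$ and $z=0$. $\square$

Assume Condition D. For a real function $f$ of the symbol, write

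$$\sum_yf(y)\phi_y(q_0)=\text{const}+\sum_{j\ge0}f_j(y_{-j}).$$

The vector $\phi(q_0)-\delta\mathbf 1$ is nonnegative with sum $1-\ell\delta$. Varying the history freely, we get

$$\sum_j\operatorname{osc}f_j\le(1-\ell\delta)\operatorname{osc}f,\qquad \operatorname{osc}f:=\max f-\min f.\tag{3.1}$$

LEMMA 2. *Assume Condition D. An HMM is a companion if $y_{t+1}-\phi(q_t)$ has mean zero and is uncorrelated with $y_s$ for all $s\le t$.*

PROOF. Let $D$ denote expectation under the HMM minus expectation under the reference system. Then $Df(y_0)=\sum_jDf_j(y_0)$. Taking the supremum over $\operatorname{osc}f\le1$ and using (3.1), we see that the marginal laws agree.

So $D[f(y_t)f'(y_0)]$ vanishes when $t=0$, and when $f$ or $f'$ is constant. For $t\ge1$ it equals $\sum_jD[f_j(y_{t-1-j})f'(y_0)]$, and negative $t$ reduces to positive $t$ by stationarity. Its supremum over $t$, and over $f,f'$ of oscillation at most one, is therefore at most $1-\ell\delta$ times itself. Hence it is zero. $\square$

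**4. Exact optimality.** For a word $w=w_1\cdots w_T$, and a real function $Z$ on words of length $T$, put

$$\tau_w=\tau_{w_T}\circ\dots\circ\tau_{w_1},\qquad G_w(z)=\prod_{t=1}^T\phi_{w_t}(\tau_{w_1\cdots w_{t-1}}z),\qquad \mathsf GZ(z)=\sum_wG_w(z)Z(w).$$

These would be the word probabilities and expectations if each symbol were drawn from its linear prediction, as in the linear learning models studied in [8]. Under Condition D, every companion satisfies

$$\mathbb E\sum_{|w|=T}\big|\mathbb P(y_1\cdots y_T=w\mid\mathcal Y_0)-G_w(q_0)\big|\le T\Delta.\tag{4.1}$$

Indeed, appending a symbol increases the left side by at most $\Delta$, because $\phi$ is a probability vector on $\mathcal E$. If $\Delta=0$, the left side vanishes without Condition D. For an $N$-state HMM we also have

$$\mathbb E[Z(y_1\cdots y_T)\mid\mathcal Y_0]\in\operatorname{span}_x\{\mathbb P(x_0=x\mid\mathcal Y_0)\},\tag{4.2}$$

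a space of dimension at most $N$.

Call a pair of positive integers $(p,T)$ *admissible* if every nonzero $z\in X$ has $CF^tz\ne0$ for at least $p$ values $t\in\{0,\dots,T-1\}$. By Lemma 1, this sequence never has $d$ consecutive zeros. So $(p,dp)$ is admissible.

LEMMA 3. *If $(p,T)$ is admissible, every polynomial $f$ on $X$ of degree at most $p$ equals $\mathsf GZ_f$ for a function $Z_f$ on words of length $T$, which can be chosen linear in $f$.*

PROOF. We first prove a version of [13], Theorem 3.1. Let $U_0,\dots,U_{T-1}$ be spaces of linear forms on a vector space, such that for each $z\neq0$ at least $p$ of them do not annihilate $z$. We claim that products of $p$ forms taken from distinct $U_t$ span the homogeneous polynomials of degree $p$.

This is trivial if $p=0$ or the space is zero. Otherwise we use induction on the dimension plus $T$. Pick a nonzero $u$ in some $U_t$. By the claim on $\ker u$, any homogeneous $f$ of degree $p$ is a combination of such products plus $uf'$, with $f'$ homogeneous of degree $p-1$. Now apply the claim to $f'$, with $U_t$ removed.

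Take $U_t$ to be spanned by the components of $z\mapsto CF^tz$, and put $W_t(w)=w_{t+1}-\phi(\tau_{w_1\cdots w_t}0)$. Summing $W_t$ over $w_{t+1}$ with weights $\phi_{w_{t+1}}(\tau_{w_1\cdots w_t}z)$ gives $CF^tz$, whatever the earlier symbols are. Summing out the symbols from last to first therefore gives

$$\mathsf G\Big(\prod_{t\in S}\langle c_t,W_t\rangle\Big)(z)=\prod_{t\in S}\langle c_t,CF^tz\rangle$$

for every $S\subset\{0,\dots,T-1\}$ and all vectors $c_t$. Apply the claim in each degree up to $p$. $\square$

THEOREM 1. *Under Conditions A–C, with $n\ge2$, the reference system has a positive gap. So does every companion in which all words have positive probability.*

PROOF. Suppose an $N$-state companion has $\Delta=0$. By Lemma 3, every polynomial in $q_0$ lies in the space (4.2). So the law of $q_0$ has a support $B$ of at most $N$ points. If all words have positive probability, then $B=\mathcal E$. But $\mathcal E$ is infinite, since by Lemma 1 it has arbitrarily small nonzero differences. This proves the second assertion.

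Now suppose the companion is the reference system. From $\Delta=0$ and (2.2) we get $\mathbb E[y_{t+1}\mid\mathcal Y_0]=CA^t(\pi+q_0)$ for all $t\ge0$. This also equals $CA^t\mathbb E[x_0\mid\mathcal Y_0]$. By Condition B, $\pi+q_0$ is therefore the conditional law of $x_0$.

Let $z\ne z'$ be points of $B$. If $\pi+z$ and $\pi+z'$ charged a common state, then for each $T$ some word $w$ of length $T$ would be possible after both. Then $F^T(z-z')=\tau_wz-\tau_wz'$ would lie in the finite set $B-B$. This is impossible, because these vectors are nonzero and tend to zero.

Thus the vectors $\pi+z$, $z\in B$, have disjoint supports. By Lemma 1 there are at least $n$ of them, so they are the unit vectors. Hence $x_0=\pi+q_0$, which gives $V=0$ and $K=0$. This contradicts Condition B. $\square$

**5. The rate of decay.** Condition D is assumed in this section. Fix $\epsilon\in(0,1)$. Split $X$ into the real spectral subspaces $X_\lambda$ of $F$ belonging to eigenvalues of modulus $e^{-\lambda}$, and call these $\lambda$ the *rates*. Using the real Jordan form, choose an inner product that makes the $X_\lambda$ orthogonal and satisfies

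$$\|F|_{X_\lambda}\|\le e^{-(1-\epsilon)\lambda},\qquad \|F^{-1}|_{X_\lambda}\|\le e^{(1+\epsilon)\lambda}.$$

Put $\rho=e^{-(1-\epsilon)\min_i\lambda_i}<1$. Take orthonormal coordinates $z_1,\dots,z_d$ with $z_i$ belonging to $X_{\lambda_i}$.

For a polynomial $f$, let $\|f\|$ be the sum of the absolute values of its coefficients. In degree at most $k$, a bounded translation changes this norm by a factor $e^{O(k)}$. Constants may depend on the reference system and on fixed parameters such as $\epsilon$, but not on $k$, $L$, $N$ or the companion. Let $I_L=\{\alpha\in\mathbf Z_{\ge0}^d:Q(\alpha)\le L\}$. Counting lattice points gives

$$|I_L|\sim\omega L^{d/2},\qquad \max_{\alpha\in I_L}|\alpha|=O(\sqrt L).\tag{5.1}$$

5.1. *Recovering monomials from the future.*

PROPOSITION 1. *Fix an admissible pair $(p,T)$. For $|\alpha|\le k$ there is a function $Z_\alpha$ on words of length $O(k)$ such that $\mathsf GZ_\alpha=z^\alpha$ and*

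$$\max|Z_\alpha|\le\exp\{(1+\epsilon)(T/p)Q(\alpha)+O(k)\}.$$

PROOF. List the linear factors of $z^\alpha$ so that their rates satisfy $r_1\ge r_2\ge\cdots$. Then $Q(\alpha)=\sum_i(i-\frac12)r_i$. Cut the list into groups $s=0,1,\dots$ of $p$ factors, the last possibly shorter. Let $z^{\beta_s}$ be the product of group $s$.

For a word $v$ of length $sT$, put $f_{s,v}(z')=(F^{-sT}(z'-\tau_v0))^{\beta_s}$. Then $f_{s,v}(\tau_vz)=z^{\beta_s}$, and

$$\|f_{s,v}\|\le c\exp\Big\{(1+\epsilon)sT\sum_{i\text{ in group }s}r_i\Big\}.$$

Using Lemma 3, define

$$Z_\alpha(w)=\prod_sZ_{f_{s,w_1\cdots w_{sT}}}(w_{sT+1}\cdots w_{sT+T}).$$

Summing out the blocks from last to first gives $\mathsf GZ_\alpha=z^\alpha$. The bound follows because $\max|Z_f|\le c\|f\|$, and $sp\le i-1$ for $i$ in group $s$. $\square$

5.2. *Polynomials on the range of the filter.* Put $\mathcal E_m=\{\tau_w0:|w|=m\}$. Note that $\mathcal E_{m+m'}=\mathcal E_m+F^m\mathcal E_{m'}$.

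LEMMA 4. *For each $p\ge2$ there is $m=O(\log p)$ such that no nonzero polynomial of degree at most $2p$ vanishes on $\mathcal E_m$.*

PROOF. We first find $r$ such that every nonzero complex linear form $u$ takes at least $2^s$ values on $\mathcal E_{rs}$, for all $s$. By Lemma 1, the maximum of $|u(F^j(g_y-g_{y'}))|$ over $j<d$ and $y,y'$ is a norm on such forms. For $0\le i<s$, choose a number $a_i=u(F^{ri+j}(g_y-g_{y'}))$ of maximal modulus. Then $|a_i|$ is comparable to $|uF^{ri}|\neq0$, so $|a_{i+1}|\le c\rho^r|a_i|$. Fix $r\ge d$ with $c\rho^r\le1/3$. The subset sums of the $a_i$ are then distinct, and $u(\mathcal E_{rs})$ contains a translate of this set of sums.

We now argue as in [9, 10]. Write $\mathcal E_{drs}=S_1+\dots+S_d$, where $S_i=F^{(i-1)rs}\mathcal E_{rs}$. Suppose $f\ne0$ has degree at most $2p$ and vanishes on this set. Put

$$\mathcal W_i=\{z\in\mathbf C^d:f(z+\sigma)=0\text{ for all }\sigma\in S_1+\dots+S_i\},\qquad0\le i\le d.$$

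We have $0\in\mathcal W_d$, $\mathcal W_i+S_i\subset\mathcal W_{i-1}$ and $\dim\mathcal W_0\le d-1$. Hence $\dim\mathcal W_i=\dim\mathcal W_{i-1}$ for some $i$.

Let $W$ be an irreducible component of $\mathcal W_i$ of top dimension. Each $W+\sigma$, $\sigma\in S_i$, is a component of $\mathcal W_{i-1}$. The translations preserving $W$ form a proper algebraic subgroup of $\mathbf C^d$, that is, a proper linear subspace. Taking $u\neq0$ to vanish on this subspace, we find that at least $2^s$ of the translates are distinct.

By Bézout's inequality ([6], Proposition 2.3), a subset of $\mathbf C^d$ defined by polynomials of degree at most $2p$ has at most $(2p)^d$ irreducible components. This is a contradiction once $s>d\log_2(2p)$. $\square$

PROPOSITION 2. *Fix $\epsilon'>0$. For each $k\ge2$ there is $M=O(k)$ such that every polynomial $f$ of degree at most $k$ satisfies*

$$\|f\|\le\exp\{\epsilon'k^2+O(k\log k)\}\max_{\mathcal E_M}|f|.$$

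PROOF. Let $\Lambda=\|F^{-1}\|$. Fix $p,m$ as in Lemma 4 with $2(m/p)\log\Lambda\le\epsilon'$. Put $J=\lceil k/p\rceil$ and $M=Jm$.

By Lemma 4, every linear functional on polynomials of degree at most $2p$ is represented by a signed measure on $\mathcal E_m$. For $s<J$ and $|\beta|\le p$, apply this to $f\mapsto\partial^\beta(f\circ F^{-sm})(0)$. We obtain a signed measure $\sigma_{s,\beta}$ on $F^{sm}\mathcal E_m$, of total variation at most $B=c\Lambda^{mk}$, such that $\int f\,d\sigma_{s,\beta}=\partial^\beta f(0)$ whenever $\deg f\le2p$. Put

$$D_{s,\beta}f(z)=\int f(z+v)\,d\sigma_{s,\beta}(v).$$

For $0<\eta\le1$, let $\|f\|_\eta=\max_\alpha\eta^{-|\alpha|}|\partial^\alpha f(0)|$. Each $\partial_i$ has operator norm at most $\eta$, so Taylor's formula gives

$$\|D_{s,\beta}-\partial^\beta\|_\eta\le c'B\eta^{2p+1}.$$

We may take $c,c'\ge1$. With $\eta^p=1/(4kc'B)$, the right side is at most $\eta^{|\beta|}/(4k)$.

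Let $f\neq0$ and let $\alpha$ attain the maximum in $\|f\|_\eta$. Write $\alpha=\sum_{s<J}\beta_s$ with $|\beta_s|\le p$, and put $D=\prod_sD_{s,\beta_s}$. Then

$$\|D-\partial^\alpha\|_\eta\le\eta^{|\alpha|}\{(1+1/(4k))^J-1\}\le\tfrac12\eta^{|\alpha|}.$$

Since $\|f\|\le e^d\|f\|_\eta$, it follows that

$$B^J\max_{\mathcal E_M}|f|\ge|Df(0)|\ge\tfrac12\eta^{|\alpha|}\|f\|_\eta\ge\tfrac12e^{-d}\eta^k\|f\|.$$

Finally, $\log(B^J\eta^{-k})=2(m/p)k^2\log\Lambda+O(k\log k)$. $\square$

5.3. *Construction of companions.* The hidden states will be linear functionals $\nu$ on polynomials, not necessarily positive, of mass $\nu(1)=1$. For any functional put $M_j(\nu,q)=\nu((z-q)^{\otimes j})$, and give tensors the Euclidean norm. The binomial formula yields

$$|M_j(\nu,q')|\le\sum_{i=0}^j\binom ji|q-q'|^{j-i}|M_i(\nu,q)|.\tag{5.2}$$

Define the formal Bayes update by $\Phi_y\nu(f)=\nu(\phi_y\cdot(f\circ\tau_y))/\nu(\phi_y)$. Writing $h_y\cdot{}$ for contraction in the last slot, we have

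$$\nu(\phi_y)\,M_j(\Phi_y\nu,\tau_yq)=F^{\otimes j}\{\phi_y(q)M_j(\nu,q)+h_y\cdot M_{j+1}(\nu,q)\}.\tag{5.3}$$

Let $a_0=\max_{\mathcal E}|q|$, and choose $a\ge1$ with $\rho a+a_0<a-a_0$. Give functionals the coordinates and norm

$$\nu_\alpha=(a-a_0)^{-|\alpha|}(|\alpha|!/\alpha!)^{1/2}\,\nu(z^\alpha),\qquad\|\nu\|_1=\sum_\alpha|\nu_\alpha|.$$

Thus $|M_j(\nu,0)|^2=(a-a_0)^{2j}\sum_{|\alpha|=j}\nu_\alpha^2$.

LEMMA 5. *There are a nonempty set $\Omega$ of mass-one functionals, a number $\xi>0$ and a summable family $(t_\alpha)$ with the following properties.*

(i) *For $\nu\in\Omega$, $q\in\mathcal E$ and all $y,j$, we have $\nu(\phi_y)>0$ and $|M_j(\nu,q)|\le(a+2a_0)^j$.*

(ii) *Every $\kappa$ in $\Omega':=\bigcup_y\Phi_y\Omega$ satisfies $|\kappa_\alpha|\le t_\alpha$.*

(iii) *Every mass-one functional within distance $\xi$ of a point of $\Omega'$ lies in $\Omega$.*

PROOF. Put $H=\max_y|h_y|/\delta$. Choose $b\in(0,1)$ so small that $Hb<1$ and $\theta:=(\rho+Hb)/(1-Hb)<1$. Define $b_0=1$ and $b_{j+1}=b_j\min(a,b\rho^{-j})$. Then $b_1=b$, and $ca^j\le b_j\le a^j$ for some $c>0$.

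Let $\Omega$ consist of the mass-one $\nu$ for which some $q\in\mathcal E$ satisfies $|M_j(\nu,q)|\le b_j$ for all $j$. It contains the evaluations at points of $\mathcal E$. For such $\nu$ and $q$ we have $\nu(\phi_y)\ge\phi_y(q)(1-Hb)$. Together with (5.2), this proves (i).

By (5.3), for $j\ge1$,

$$|M_j(\Phi_y\nu,\tau_yq)|\le\frac{\rho^j(b_j+Hb_{j+1})}{1-Hb}\le\min\{\theta b_j,\ c'(\rho a)^j\},$$

with $c'\geq1$. By (5.2), property (ii) holds with $t_\alpha=c'\{(\rho a+a_0)/(a-a_0)\}^{|\alpha|}$. Also by (5.2), any functional $\zeta$ has $|M_j(\zeta,\tau_yq)|\le\|\zeta\|_1a^j$. This gives (iii) with $\xi=c(1-\theta)$. $\square$

The next lemma shows that nonnegative transition probabilities cost only a bounded number of extra states.

LEMMA 6. *There is $N_0$ with the following property. For every finite set $I$ of multi-indices, there are $\mathcal V\subset\Omega$ with $|\mathcal V|\le|I|+N_0$, and $\nu_*\in\mathcal V$, such that each $\kappa\in\Omega'$ agrees in the coordinates $I$ with a convex combination of $\mathcal V$ that gives $\nu_*$ positive weight.*

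PROOF. By Lemma 5(ii), $\Omega'$ is totally bounded. Take a finite $\xi/4$-net $\mathcal N\subset\Omega'$ and a point $\bar\nu\in\mathcal N$. Choose $\gamma\in(0,\frac12]$ with $\gamma\operatorname{diam}\Omega'\le\xi/4$. Then choose $k_0\ge1$ with $\sum_{|\alpha|>k_0}t_\alpha\le\gamma\xi/8$.

Let $e_\alpha$ be the unit coordinate vectors, and put $I'=\{\alpha\in I:|\alpha|>k_0\}$. Let $\mathcal V$ consist of

- $\nu\pm\xi e_\alpha$, for $\nu\in\mathcal N$ and $1\le|\alpha|\le k_0$;
- $\bar\nu+\xi e_\alpha$, for $\alpha\in I'$;
- $\nu_*=\bar\nu-(4/\gamma)\sum_{\alpha\in I'}t_\alpha e_\alpha$.

These points lie in $\Omega$ by Lemma 5(iii), and their number is as required.

Given $\kappa\in\Omega'$, let $\nu$ be a nearest point of $\mathcal N$ and write $\kappa=(1-\gamma)\nu+\gamma\bar\nu+\zeta$. Then $\zeta$ has mass zero, $\|\zeta\|_1\le\xi/2$ and $|\zeta_\alpha|\le2t_\alpha$. In the coordinates $I$, $\kappa$ equals

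$$(1-\gamma)\Big[\nu+\frac1{1-\gamma}\sum_{|\alpha|\le k_0}\zeta_\alpha e_\alpha\Big]+\frac\gamma2\Big[\bar\nu+\frac2\gamma\sum_{\alpha\in I'}(\zeta_\alpha+2t_\alpha)e_\alpha\Big]+\frac\gamma2\nu_*.$$

In each bracket the perturbation has norm at most $\xi$, and in the second its coefficients are nonnegative. So both brackets lie in the convex hull of $\mathcal V$. $\square$

PROPOSITION 3. *For all large $L$ there is a companion with at most $|I_L|+N_0$ states and an irreducible aperiodic hidden chain, whose gap is at most $\exp\{-(1-\epsilon)L+O(\sqrt L)\}$.*

PROOF. Apply Lemma 6 to $I_L$. In state $\nu\in\mathcal V$, emit $y$ with probability $\nu(\phi_y)$. Then draw the next state from the convex weights that represent $\Phi_y\nu$. Every state leads to $\nu_*$ in one step with positive probability, so there is a single closed class and it is aperiodic. Let $(\nu_t,y_t)$ be the stationary process on this class, and let $\mathcal F_t$ be its filtration.

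For a list $r=(r_1,\dots,r_j)$ of rates, put $Q(r)=\frac12\sum_{i,i'}\min(r_i,r_{i'})$. Let $M_r(t)$ be the orthogonal projection of $M_j(t):=M_j(\nu_t,q_t)$ onto $X_{r_1}\otimes\dots\otimes X_{r_j}$. The set $I_L$ is closed downwards, so if $Q(r)\le L$ then $M_r(t)$ involves only the coordinates $I_L$ of $\nu_t$. For such $r$, the construction and (5.3) give

$$\mathbb E[1_{\{y_{t+1}=y\}}M_r(t+1)\mid\mathcal F_t]=F^{\otimes j}\Big\{\phi_y(q_t)M_r(t)+\sum_\lambda h_y\cdot M_{(r,\lambda)}(t)\Big\},\tag{5.4}$$

where $\lambda$ runs over the distinct rates. We also have

$$\mathbb E[y_{t+1}-\phi(q_t)\mid\mathcal F_t]=CM_1(t).\tag{5.5}$$

CLAIM 1. *This HMM is a companion.*

For large $L$, (5.4) applies to all lists of length $j=1,2$. Summing over $r$ and $y$ gives $\mathbb E[M_j(t+1)\mid\mathcal F_t]=F^{\otimes j}M_j(t)$. By stationarity, $\mathbb EM_1(t)=0$ and $\mathbb EM_2(t)=0$.

For $i\ge0$ put $c_i(f)=\mathbb E[f(y_{t-i})M_1(t)]$, which vanishes for constant $f$. By (5.4), with $f_j$ as in (3.1),

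$$c_i(f)=F^ic_0(f)=F^{i+1}\sum_{j\ge0}c_j(f_j).$$

The supremum of $|c_i(f)|$ over $i$ and $\operatorname{osc}f\le1$ is finite and at most $\rho$ times itself. So it is zero. The claim follows from (5.5) and Lemma 2.

CLAIM 2. *The gap satisfies the stated bound.*

Put $m(r)=\mathbb E\big|\mathbb E[M_r(t)\mid\mathcal Y_t]\big|$. By (5.5), $\Delta\le c\sum_\lambda m(\lambda)$. By stationarity,

$$m(r)=\sum_y\mathbb E\big|\mathbb E[1_{\{y_{t+1}=y\}}M_r(t+1)\mid\mathcal Y_t]\big|.$$

Now $\phi(q_t)$ is a $\mathcal Y_t$-measurable probability vector. So for $Q(r)\le L$, (5.4) gives

$$m(r)\le e^{-(1-\epsilon)\sum_ir_i}\Big\{m(r)+c\sum_\lambda m(r,\lambda)\Big\}.$$

The exponential is at most $\rho$, and therefore

$$m(r)\le\frac c{1-\rho}\,e^{-(1-\epsilon)\sum_ir_i}\sum_\lambda m(r,\lambda).$$

Iterate this from the lists of length one, stopping at $(r_1,\dots,r_{j+1})$ when $Q$ first exceeds $L$. Then $j=O(\sqrt L)$, so there are $e^{O(\sqrt L)}$ terminal lists. Each has $m\le e^{O(\sqrt L)}$ by Lemma 5(i). The exponent accumulated along such a list is $-(1-\epsilon)$ times

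$$\sum_{i'\le i\le j}r_{i'}\ge Q(r_1,\dots,r_j)\ge L-O(\sqrt L).$$

This proves Claim 2 and the proposition. $\square$

5.4. *The main result.* Call the reference system *nonresonant* if $(C,F^r)$ is observable on $X$ for every $r\ge1$. This holds if $C$ has full column rank. It also holds if no quotient of two distinct poles is a root of unity, since $F$ is then a polynomial in $F^r$.

THEOREM 2. *Assume Conditions A–D and $d=n-1\ge1$, and let $\omega$ be as in (1.1). Then*

$$1\le\liminf_{N\to\infty}\frac{\log(1/\Delta_N)}{(N/\omega)^{2/d}}\le\limsup_{N\to\infty}\frac{\log(1/\Delta_N)}{(N/\omega)^{2/d}}\le d.$$

*If the reference system is nonresonant, the ratio tends to $1$.*

PROOF. For the first inequality, apply Proposition 3 with the largest integer $L$ such that $|I_L|+N_0\le N$. By (5.1), $L\sim(N/\omega)^{2/d}$. Then let $\epsilon\to0$.

For the last inequality, fix an admissible pair $(p,T)$ and consider any $N$-state companion. Let $L$ be the least integer with $|I_L|>N$, and let $k=\max_{\alpha\in I_L}|\alpha|$. Again $L\sim(N/\omega)^{2/d}$, and $k=O(\sqrt L)$.

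Regard the $Z_\alpha$ of Proposition 1 as functions on words of a common length $O(k)$. By (4.2), there is $f=\sum_{\alpha\in I_L}f_\alpha z^\alpha$ with $\|f\|=1$ and $\mathbb E[\sum_\alpha f_\alpha Z_\alpha\mid\mathcal Y_0]=0$. Proposition 1 and (4.1) give

$$\mathbb E|f(q_0)|\le\Delta\exp\{(1+\epsilon)(T/p)L+O(k)\}.\tag{5.6}$$

Next take $M$ from Proposition 2. Words of length $M$ have $G_w(q_0)\ge\delta^M$, and $\max_{\mathcal E}|f|\le e^{O(k)}$. Stationarity and (4.1) thus give

$$\begin{aligned}\mathbb E|f(q_0)|=\mathbb E|f(q_M)|&\ge\delta^M\,\mathbb E\max_{v\in\mathcal E_M}|f(F^Mq_0+v)|-e^{O(k)}\Delta\\&\ge\exp\{-\epsilon'k^2-O(k\log k)\}-e^{O(k)}\Delta.\end{aligned}$$

Compare this with (5.6), let $N\to\infty$, and then let $\epsilon'$ and $\epsilon$ tend to zero. The upper limit in the theorem is seen to be at most $T/p$. The pair $(1,d)$ gives the general bound.

Suppose finally that the system is nonresonant, and let $z\ne0$. The set $\{t:CF^tz=0\}$ contains no progression $t,t+r,\dots,t+(d-1)r$ with $r\geq1$, since $F^tz$ would then be unobservable for $(C,F^r)$. By Szemerédi's theorem [12], the largest subset of $\{0,\dots,T-1\}$ with no $d$-term progression has $o(T)$ elements. So there are admissible pairs with $T/p$ arbitrarily close to $1$. $\square$

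COROLLARY 1. *Under Conditions A–D, the linear predictor minimizes the worst-case mean squared one-step error over all companions, among all measurable predictors.*

PROOF. Its error $\sigma^2$ is the same for all companions. For a companion with gap $\Delta$, any predictor has error at least $\sigma^2-\mathbb E|\phi^{\rm opt}-\phi^{\rm lin}|_2^2\ge\sigma^2-\Delta$. Now use $\Delta_N\to0$. $\square$

**6. Examples.** A scalar process $u_t$ with mean $\bar u$ and autocorrelations $s\theta^j$, $j\ge1$, is ARMA(1,1). Its linear predictor is

$$\bar u+(\theta-a)\sum_{j\ge0}a^j(u_{-j}-\bar u),\qquad\frac a{1+a^2}=\frac{\theta(1-s)}{1+\theta^2-2s\theta^2},\quad|a|<1.\tag{6.1}$$

If $s,\theta\in(0,1)$, the weights are positive with sum below one. So the two binary systems simulated in [1], Section 8, satisfy Condition D.

The three-state system $(A_3,C_3)$ of [1] is invariant under exchanging labels 1 and 3. Its second moments therefore split into two uncorrelated scalar parts, with $(\theta,s)\approx(0.55,0.331)$ and $(0.85,0.530)$. By (6.1), the poles are about $0.383$ and $0.539$, and $\delta\approx0.098$. For $d=2$ and $\lambda_1>\lambda_2$, the region in (1.1) is an elliptic sector, of area

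$$\omega=\frac{\arccos\sqrt{\lambda_2/\lambda_1}}{\sqrt{\lambda_2(\lambda_1-\lambda_2)}}.$$

Since $C_3$ is invertible, Theorem 2 gives $N^{-1}\log(1/\Delta_N)\to1/\omega\approx0.72$.

Andersson and Rydén conjectured, after their Theorem 3, that their estimated predictor has entries in $[0,1]$. That theorem gives almost sure convergence to $\phi^{\rm lin}$, uniformly over histories. The following result therefore disproves the conjecture. It also shows that Condition D cannot be dropped from Theorem 2.

PROPOSITION 4. *The system*

$$A=\begin{pmatrix}1/2&1\\1/2&0\end{pmatrix},\qquad C=\begin{pmatrix}1&4/11\\0&7/11\end{pmatrix}$$

*satisfies Conditions A–C. Its linear predictor has a negative entry with positive probability, and $\inf_N\Delta_N>0$.*

PROOF. Let $u_t$ indicate the second symbol. Then $\bar u=7/33$, $\theta=-1/2$ and $s=7/13$. By (6.1), $a=-1/4$, and the linear predictor of $u_1$ is

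$$\frac{14}{55}-\frac14\sum_{j\ge0}\Big(-\frac14\Big)^ju_{-j}.$$

Condition A is clear. Conditions B and C hold because $C$ is invertible, $K\ne0$ and $R\ne0$.

Every companion has $\mathbb P(u_0=u_{-1}=1)=0$ and $\mathbb P(u_0=u_{-2}=1)=49/726$. On the latter event the predictor is almost surely at most

$$\frac{14}{55}-\frac14-\frac1{64}+\frac1{240}<-\frac1{150}.$$

Hence every companion has $\Delta\ge49/(726\cdot150)$. $\square$

**7. Discussion.** An $N$-state HMM in our sense becomes a model of the form in [1], with at most $\ell N$ states, on taking $(y_{t+1},x_{t+1})$ as the hidden state. The order $\exp\{-\Theta(N^{2/d})\}$ therefore also holds when companions must have that form. For that narrower class, our bounds in the nonresonant case determine the constant only up to a factor $\ell^{2/d}$.

We have not determined the constant for resonant systems. Nor have we treated the boundary case $\delta=0$, where the margin used in Lemma 5 is lost.

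## REFERENCES

[1] Andersson, S. and Rydén, T. (2009). Subspace estimation and prediction methods for hidden Markov models. *Ann. Statist.* **37** 4131–4152.

[2] Andersson, S., Rydén, T. and Johansson, R. (2003). Linear optimal prediction and innovations representations of hidden Markov models. *Stochastic Process. Appl.* **108** 131–149.

[3] Feng, P. and Meng, C. (2026). Recursive memory for prediction and generation. arXiv:2611.13760.

[4] Finesso, L., Grassi, A. and Spreij, P. (2006). Approximation of stationary processes by hidden Markov models. arXiv:math/0606591.

[5] Gallo, S., Lerasle, M. and Takahashi, D. Y. (2011). Markov approximations of chains of infinite order in the $\bar d$-metric. arXiv:1107.4353.

[6] Heintz, J. and Schnorr, C.-P. (1980). Testing polynomials which are easy to compute. In *Proc. 12th ACM Symposium on Theory of Computing* 262–272.

[7] Heller, A. (1965). On stochastic processes derived from Markov chains. *Ann. Math. Statist.* **36** 1286–1291.

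[8] Karlin, S. (1953). Some random walks arising in learning models I. *Pacific J. Math.* **3** 725–756.

[9] Masser, D. W. and Wüstholz, G. (1981). Zero estimates on group varieties I. *Invent. Math.* **64** 489–516.

[10] Philippon, P. (1986). Lemmes de zéros dans les groupes algébriques commutatifs. *Bull. Soc. Math. France* **114** 355–383.

[11] Ruelle, D. (1976). Zeta-functions for expanding maps and Anosov flows. *Invent. Math.* **34** 231–242.

[12] Szemerédi, E. (1975). On sets of integers containing no $k$ elements in arithmetic progression. *Acta Arith.* **27** 199–245.

[13] Tohăneanu, Ş. O. (2010). On the De Boer–Pellikaan method for computing minimum distance. *J. Symbolic Comput.* **45** 965–974.

[14] Zhao, Y., Eberhard, O., Khammassi, M., Sayed, A. H. and Muehlebach, M. (2026). Why linear recurrent memory works in partially observable reinforcement learning. arXiv:2605.31261.
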